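# Rescaled Minty Complementarity Problems: A Stretched Exponential Lower Bound for Deterministic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The QPCOMP algorithm of Billups and Ferris is designed for mixed complementarity problems that are pseudo-monotone at a solution, that is, that satisfy the Minty condition. We observe that its perturbation strategy still works if the condition holds only after an unknown increasing bi-Lipschitz change of scale in each variable. We then prove that no deterministic algorithm for this class has cost polynomial, or even quasi-polynomial, in the dimension $n$ and $\log(1/\epsilon)$. For smooth 1-Lipschitz mappings on the cube, reaching residual $\epsilon=2^{-n^3}$ requires $2^{\Omega(n^{1/6})}$ evaluations in the worst case. This holds even if all derivatives are supplied and the changes of scale have slopes in $[1,1+2^{-n}]$. Without the change of scale, a polynomial deterministic algorithm is known.

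## 1 Introduction

This paper establishes a limit on the efficiency of deterministic algorithms that are as robust as the perturbation strategy of Billups and Ferris [3].

Given a box $\mathbb B=\prod_{i=1}^n[l_i,u_i]$ and a mapping $f:\mathbb B\to\mathbb R^n$, the mixed complementarity problem MCP$(f,\mathbb B)$ asks for a zero of
$$H(x):=x-\pi(x-f(x)),$$
where $\pi$ is the projection onto $\mathbb B$. We call $x\in\mathbb B$ an *$\epsilon$-solution* if $\|H(x)\|\le\epsilon$. The convergence theory of QPCOMP assumes that some solution $x^*$ satisfies
$$f(y)^\top(y-x^*)\ge0\qquad\text{for all }y\in\mathbb B.\tag{1}$$
This is called pseudo-monotonicity at a solution in [3], and the Minty condition elsewhere.

The perturbation strategy reaches an $\epsilon$-solution after $O(\epsilon^{-2})$ exactly solved subproblems. Anagnostides, Farina, Sandholm and Zhang [1] have since shown that, for bounded Lipschitz mappings on a bounded domain, (1) permits a deterministic ellipsoid method whose cost is polynomial in $n$ and $\log(1/\epsilon)$. It may seem that the strategy has been superseded, at least in theory.

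However, the argument of [3] proves its key inequality one component at a time, and only then sums. As a result it survives a nonlinear change of scale in each variable, such as replacing prices by their logarithms on a compact positive range. Such a change maps boxes to boxes and solutions to solutions, but can destroy (1). The strategy does not need to know the scales in which (1) holds. We ask whether a polynomial algorithm can share this property.

For deterministic algorithms the answer is no. Our main result, Theorem 4.1, gives a lower bound of $2^{\Omega(n^{1/6})}$ evaluations at accuracy $2^{-n^3}$, for scales whose slopes differ from 1 by at most $2^{-n}$.

Games whose monotonicity is hidden by a change of variables are studied in [13, 14]. Those papers give convergence results, and in [13] the change of variables is known to the algorithm. The exponential lower bound of Hirsch, Papadimitriou and Vavasis [9] concerns general fixed point problems, with no condition like (1). Closer to our argument are the nested binary searches used for Tarski fixed points by Etessami et al. [5], and amplified to a superpolynomial lower bound by Chen et al. [4]. We also use a nested search. The new difficulty is that its hidden functions depend on many variables, whereas a change of scale depends on only one. We overcome this with an online embedding that lets functions of one variable imitate functions of many, at exponentially many adaptively chosen points.

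Section 2 defines the class and shows that the perturbation strategy applies to it. Section 3 constructs the embedding, and Section 4 proves the lower bound. Section 5 gives an upper bound of $2^{O(n\log n)}$ for the same problems.

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^n$ and $\|\cdot\|_1$ for the sum norm. On the auxiliary space $\mathbb R^k$ the sum norm is written $|\cdot|$. Superscripts number vectors, subscripts select components, and $\#S$ is the size of a set $S$. Logarithms are to base 2.

## 2 The Basic Idea

**Definition 2.1** *A $K$-rescaling of $\mathbb B$ is a mapping $\psi(x)=(\psi_1(x_1),\dots,\psi_n(x_n))$ such that*
$$s'-s\le\psi_i(s')-\psi_i(s)\le K(s'-s)\qquad\text{whenever }l_i\le s\le s'\le u_i.$$

**Assumption 2.2** *There are a solution $x^*$ of MCP$(f,\mathbb B)$ and a $K$-rescaling $\psi$ such that $\varphi:=\psi-\psi(x^*)$ satisfies $f(y)^\top\varphi(y)\ge0$ for all $y\in\mathbb B$.*

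Equivalently, MCP$(f\circ\psi^{-1},\psi(\mathbb B))$ satisfies (1). For $K=1$ the assumption is (1) itself.

For example, let $\mathbb B=[-1,1]^2$ and $f(x)=(x_2+x_2^3,-x_1)$. The only solution is $0$, and $f(x)^\top x=x_1x_2^3$ changes sign, so (1) fails. Assumption 2.2 holds with $\psi(x)=(x_1,x_2+x_2^3)$ and $K=4$.

The box enters through the inequality
$$(z-\pi(z))^\top\varphi(\pi(z))\ge0\qquad\text{for all }z\in\mathbb R^n.\tag{2}$$
Indeed, if $y=\pi(z)$, then $(z_i-y_i)(y_i-x_i^*)\ge0$ for each $i$, and $\varphi_i(y_i)$ has the sign of $y_i-x_i^*$.

Following [3], let $f^{\lambda,\bar x}(x):=f(x)+\lambda(x-\bar x)$, and let $H^{\lambda,\bar x}$ be the corresponding residual. The next proof adapts that of [3], using a separable Lyapunov function of the kind familiar from diagonal stability theory [10].

**Proposition 2.3** *Let $f$ be $L$-Lipschitz and satisfy Assumption 2.2. Let $\lambda>0$ and $\{x^t\}\subset\mathbb B$.*

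1. *If each $x^{t+1}$ solves MCP$(f^{\lambda,x^t},\mathbb B)$, then*
$$\min_{1\le t\le N}\|H(x^t)\|^2\le K\lambda^2\|x^0-x^*\|^2/N.$$
2. *If $(1+\|x^t\|)\,\|H^{\lambda,x^t}(x^{t+1})\|\to0$, then $\liminf\|H(x^t)\|=0$.*

**Proof** The function $V(x):=\sum_i\int_{x_i^*}^{x_i}\varphi_i(s)\,ds$ is nonnegative and 1-strongly convex, and its gradient $\varphi$ is $K$-Lipschitz. Write $x=x^t$, $x^+=x^{t+1}$, $e=H^{\lambda,x}(x^+)$ and $y=x^+-e$. Apply (2) to $z=x^+-f^{\lambda,x}(x^+)$ and use $f(y)^\top\varphi(y)\ge0$. This gives
$$\lambda(x-y)^\top\varphi(y)\ge\big(f(x^+)-f(y)+(\lambda-1)e\big)^\top\varphi(y).$$
Hence, with $C=1+(L+\lambda+1)/\lambda$,
$$V(x)-V(x^+)\ge\tfrac12\|x-y\|^2-C\|e\|\,\|\varphi(y)\|-\tfrac K2\|e\|^2.\tag{3}$$
Since $\pi$ is nonexpansive, we also have $\|H(x^+)\|\le(1+\lambda)\|e\|+\lambda\|x-y\|$.

In part 1, $e=0$. The claim follows by summing (3) and using $V(x^0)\le\frac K2\|x^0-x^*\|^2$.

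In part 2, the bound $\|\varphi(y)\|\le K(\|x-y\|+\|x\|+\|x^*\|)$ shows that the right side of (3) is at least $\frac14\|x-y\|^2-o(1)$. Since $V\ge0$, it follows that $\liminf\|x-y\|=0$. □

Part 2 extends [3, Lemma 4.2], which is the only step in the convergence proof for QPCOMP that uses (1).

We now fix the model for the lower bound. From here on, $\mathbb B=[-1,1]^n$. Let $\mathcal F(n,K)$ consist of the $C^\infty$ mappings $f$ that are 1-Lipschitz on $\mathbb B$, have $\|f\|\le1$ there, and satisfy Assumption 2.2.

A *deterministic algorithm* chooses queries $x^1,x^2,\ldots\in\mathbb B$, each as a function of the earlier answers. The answer to $x^t$ is the germ of $f$ at $x^t$, which includes $f(x^t)$ and all derivatives. Other computation is free, and the output counts as the last query.

We use a resisting oracle in the sense of Nemirovsky and Yudin [12]. For each query $x^t$ it produces a vector $v^t$, and only at the end does it choose $\varphi$ so that every $(v^t)^\top\varphi(x^t)$ is positive. There are three tasks.

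1. Give a hard search problem in $\mathbb R^k$ in which $\varphi$ is replaced by $p\mapsto p-h(p)$, where $h$ has a small Lipschitz constant but mixes the variables.
2. Encode $p\in\mathbb R^k$ by $n$ linear forms $\ell_i(p)$. Among the queried points, almost every single form must determine $p$, and hence $h(p)$, to high accuracy.
3. Name the exceptional forms of each point when it arrives, so that $v^t$ can avoid those coordinates.

Section 3 handles the last two tasks.

## 3 Encoding Points by Single Coordinates

Throughout Sections 3 and 4, fix integers $k\ge8$ and $n\ge80k^6$, and put
$$T=2^k,\qquad b=4k^4,\qquad D=2^{4n^2k^2},\qquad\gamma=\frac1{8k}.$$
For $i=1,\dots,n$ and $p\in\mathbb R^k$, define
$$a_i:=2^{-3nki+\gamma^i},\qquad\ell_i(p):=\sum_{s=1}^kp_s\,a_i^{\,s}.$$
Since $0<a_i<1$, we have $|\ell_i(p)|\le|p|$.

Polynomial evaluation is a standard source of expansion over finite fields [8]. Here we need a version over the reals that is stable under perturbation.

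### 3.1 Points Known in Advance

We begin with the usual separator labeling of a path; see [7].

**Lemma 3.1** *If $Y\subset\mathbb R$ has fewer than $2^m$ elements, there are sets $A(y)\subset[0,\infty)$, each of size at most $m$, such that $|y-y'|\in A(y)+A(y')$ for all $y,y'\in Y$.*

**Proof** Choose a median $c\in Y$ and put $|y-c|$ in every $A(y)$. This handles all pairs with $y\le c\le y'$. Apply induction to the points below $c$ and to those above $c$. Each group has fewer than $2^{m-1}$ elements. □

**Lemma 3.2** *Let $P\subset\mathbb R^k$ have at most $2T$ elements. There are sets $E(p)\subset\{1,\dots,n\}$, each of size at most $b$, such that for all $p,p'\in P$,*
$$|p-p'|\le\frac D4\,|\ell_i(p-p')|\qquad\text{whenever }i\notin E(p)\cup E(p').\tag{4}$$

**Proof** Apply Lemma 3.1 in each coordinate $s$, obtaining sets $A_s(p)$ of size at most $k+2$. Call $(s,\alpha)$ a *term* of $p$ if $\alpha\in A_s(p)$ and $\alpha>0$. Each point has at most $2k^2$ terms. We place two kinds of indices in $E(p)$.

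First, include $i$ if $p$ has terms $(s,\alpha)$ and $(s',\alpha')$ with $s\ne s'$ and
$$\big|\log(\alpha a_i^s)-\log(\alpha'a_i^{s'})\big|\le nk.$$
The sequence $\log a_i$ decreases in steps of at least $3nk$. Each pair of terms therefore contributes at most one index, for a total of at most $2k^4$.

Second, let $Y\subset[0,1)$ be the set of fractional parts of $\log\alpha$, over all terms of all points. Then $\#Y\le4k^2T<2^{2k+2}$. Apply Lemma 3.1 to $Y$, and add $y$ and $1-y$ to the set belonging to $y$. Each term now carries at most $2k+4$ nonnegative *labels*. For any two terms $(s,\alpha)$ and $(s',\alpha')$,
$$\operatorname{dist}(\log\alpha-\log\alpha',\mathbb Z)=\beta+\beta'\tag{5}$$
for some label $\beta$ of the first and some label $\beta'$ of the second. Include $i$ in $E(p)$ if a term of $p$ has a label in $[\gamma^i/4,k\gamma^i]$. These intervals are disjoint, so this adds at most $2k^2(2k+4)\le2k^4$ indices. Thus $\#E(p)\le b$.

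Now let $p\ne p'$ and $i\notin E(p)\cup E(p')$. Write
$$p_s-p_s'=\varepsilon_s(\alpha_s+\alpha_s'),\qquad\varepsilon_s=\pm1,\quad\alpha_s\in A_s(p),\quad\alpha'_s\in A_s(p').$$
Let $M=\max_s\alpha_sa_i^s$ and $M'=\max_s\alpha'_sa_i^s$, attained at $s=c$ and $s=c'$. By symmetry assume $M\ge M'$, so that $M>0$. Put $\zeta=2^{-nk}$. Since $i$ is not of the first kind for either point, each remaining product $\alpha_sa_i^s$ or $\alpha_s'a_i^s$ is at most $\zeta M$. Therefore
$$|\ell_i(p-p')|\ge|\varepsilon_cM+\varepsilon_{c'}M'|-2k\zeta M.\tag{6}$$

If $M'=0$ or $c=c'$, the first quantity on the right is at least $M$. Otherwise, we claim that $\log(M/M')\ge\gamma^i/2$. Indeed,
$$\log\alpha_c-\log\alpha'_{c'}\equiv(c'-c)\gamma^i+\log(M/M')\pmod1.$$
If the claim failed, the distance of this number from $\mathbb Z$ would lie in $[\gamma^i/2,k\gamma^i]$. The larger label in (5) would then lie in $[\gamma^i/4,k\gamma^i]$, contrary to the choice of $i$. Since $1-2^{-z}\ge z/2$ on $[0,1]$, the claim gives $M-M'\ge\gamma^iM/4$.

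For $k\ge8$ we have $\log(8k)\le k-2$, and hence $\gamma^n\ge16k\zeta$. In every case, (6) now yields $|\ell_i(p-p')|\ge2k\zeta M$. Consequently,
$$|p-p'|\le2kMa_i^{-k}\le2^{nk+3n^2k^2}\,|\ell_i(p-p')|,$$
which implies (4). □

Applying the lemma to $P=\{0,p\}$ shows that
$$|p|\le\frac D4\max_{i\in S}|\ell_i(p)|\qquad\text{for all }p\in\mathbb R^k\text{ and all }S\text{ with }\#S>2b.\tag{7}$$

### 3.2 Points Arriving One at a Time

The sets in Lemma 3.2 depend on all of $P$. They cannot be chosen greedily, because $n$ early points can each collide with a later point in a different coordinate. We therefore protect a location before it suffers too many collisions. This idea comes from routing in nonblocking networks [2, 6]. To apply it in a continuum, we use balls of increasing radii.

**Lemma 3.3** *Let $\rho>0$. There is a rule that receives up to $T$ points of $\mathbb R^k$ in sequence and immediately assigns to each point $p$ a set $F(p)$ of at most $3b(k+1)$ indices, with the following property. For any two received points $p,p'$ and any $i\notin F(p)\cup F(p')$,*
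$$|\ell_i(p-p')|\le\rho\quad\Longrightarrow\quad|p-p'|\le2D^{k+1}\rho.$$

**Proof** Put $R_\nu=\rho D^\nu$. The rule maintains sets $Q_0,Q_1,\ldots$, initially empty. Each $q\in Q_\nu$ is the center of a closed ball of radius $R_\nu$, said to have *rank* $\nu$. This ball *obstructs* a point $p$ at index $i$ if
$$|p-q|>R_{\nu+1}\qquad\text{and}\qquad|\ell_i(p-q)|\le2R_\nu.$$
A point of $\mathbb R^k$ is *$\nu$-heavy* if the balls of rank $\nu$ together obstruct it at $3b$ or more indices. The balls are kept in a list. Each received point $p$ starts the following round.

**Step 1 [Insertion]** Add $p$ to $Q_0$.

**Step 2 [Protection]** For $\nu=0,\dots,k$ in turn: while some $\nu$-heavy point lies in no ball of rank $\nu+1$, add one such point to $Q_{\nu+1}$.

**Step 3 [Ordering]** Append this round's new balls to the list in order of decreasing rank.

**Step 4 [Assignment]** Call the first listed ball containing $p$ its *home*. Let $F(p)$ consist of the indices at which $p$ is obstructed by a ball preceding its home.

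We first show that $\#Q_{\nu+1}\le\frac12\#Q_\nu$ at all times. At a first violation, $Q_\nu\cup Q_{\nu+1}$ would have at most $2T$ points, so Lemma 3.2 would apply to it. Each $p\in Q_{\nu+1}$ is $\nu$-heavy. It thus has at least $2b$ indices $i\notin E(p)$ at which some $q\in Q_\nu$ obstructs it. Choose one such $q$ for each pair $(p,i)$. By (4), $i\in E(q)$.

Distinct points $p,p'\in Q_{\nu+1}$ cannot yield the same pair $(q,i)$. If they did, we would have $|\ell_i(p-p')|\le4R_\nu$, whereas Step 2 ensures $|p-p'|>DR_\nu$. This contradicts (4). Hence $2b\,\#Q_{\nu+1}\le b\,\#Q_\nu$, and there is no violation. In particular, Step 2 terminates and $Q_{k+1}$ stays empty.

Next we bound $\#F(p)$. Suppose that the balls of some rank $\nu$ preceding the home of $p$ obstruct it at $3b$ or more indices. Let $B$ be the last of these balls. At the end of the round that created $B$, the point $p$ was $\nu$-heavy, so it lay in a ball of rank $\nu+1$. By Step 3, that ball precedes $B$, contradicting the definition of home. Summing over the $k+1$ ranks gives $\#F(p)\le3b(k+1)$.

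Finally, let $i\notin F(p)\cup F(p')$ and $|\ell_i(p-p')|\le\rho$. Assume by symmetry that the home of $p$, with center $q$ and rank $\nu$, equals or precedes that of $p'$. Then $|\ell_i(p'-q)|\le\rho+R_\nu\le2R_\nu$. This ball either contains $p'$ or precedes its home, so it does not obstruct $p'$ at $i$. Hence $|p'-q|\le R_{\nu+1}$, and $|p-p'|\le2R_{k+1}$. □

## 4 The Lower Bound

**Theorem 4.1** *Let $k\ge8$ and $n\ge80k^6$. For every deterministic algorithm there is an $f\in\mathcal F(n,1+2^{-n})$ such that each of the first $2^k$ queries satisfies*
$$\|H(x^t)\|>2^{-n^3}.$$
*Moreover, MCP$(f,\mathbb B)$ has a unique solution. This solution is interior, and the Jacobian of $f$ there is diagonal and positive definite.*

The proof occupies the rest of this section. We construct the search problem in $\mathbb R^k$, use it to answer queries in $\mathbb B$, and then fit a rescaling and a mapping to the answers. Put
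$$\Lambda=D^{k+2},\qquad\sigma_m=\Lambda^{-m},\qquad J=5k+1,$$
$$\tau=\Lambda^{-4},\qquad r_j=\Lambda^{-5j},\qquad\mu=r_k/24.$$

**Lemma 4.2** *There is a rule that receives up to $T$ points of $\mathbb R^k$ in sequence and immediately replies to each with an index $j$ and a sign $\varepsilon$, with the following property. After the last reply there are $\tau$-Lipschitz functions $h_j:\mathbb R^k\to[-r_j,r_j]$, $j=1,\dots,k$, such that every received point $p$ and its reply satisfy*
$$\varepsilon\,(p_j-h_j(p))\ge\mu.$$

**Proof** Maintain $\tau$-Lipschitz bounds $h_j^-\le h_j^+$, initially $-r_j$ and $r_j$. Let $w_j=h_j^+-h_j^-$, and call level $j$ *narrow* at $p$ if $w_j(p)<r_j/2$.

Given $p$, if $p_j\ge h_j^+(p)+\mu$ or $p_j\le h_j^-(p)-\mu$ for some $j$, give the corresponding reply and change nothing. Otherwise take the largest $j$ that is not narrow at $p$, put $w=w_j(p)$, and make a *cut* at level $j$ as follows. If $p_j$ is at least the midpoint of $[h_j^-(p),h_j^+(p)]$, reply $(j,+1)$ and replace $h_j^+$ by
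$$q\mapsto\min\{h_j^+(q),\ h_j^-(p)+w/3+\tau|q-p|\}.$$
In the opposite case, reply $(j,-1)$ and raise $h_j^-$ symmetrically. A cut has three properties.

(a) The new width at any $q$ is at least $\min\{w_j(q),w/3\}$, because the opposite bound is $\tau$-Lipschitz.

(b) Nothing changes at distance $2r_j/\tau$ or more from $p$.

(c) No later cut occurs within distance $r_j/48$ of $p$. Indeed, $p_j$ lies at least $w/6\ge r_j/12$ outside the new interval. Within the stated distance the corresponding margin is at least $r_j/24\ge\mu$, and later cuts can only increase it.

Suppose that level $j$ is narrow at $q$, and consider the cut that first made it so. By (b), this cut was within $2r_j/\tau$ of $q$. By (a), it had $w<2r_j$, so an earlier cut at level $j$ occurred within $2r_j/\tau$ of it. There are thus two cuts at level $j$ within $4r_j/\tau$ of $q$.

Let $N_j$ count the cuts at level $j$. A cut at level $j<k$ occurs where level $j+1$ is narrow. It therefore has two cuts at level $j+1$ within distance $4r_{j+1}/\tau<r_j/96$. By (c), these pairs are disjoint for distinct cuts at level $j$. Hence $N_{j+1}\ge2N_j$.

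The rule can fail to reply only if every level is narrow at the received point. This would require $N_1\ge2$, and so $N_k\ge2^k$. But fewer than $2^k$ points have preceded it. The rule therefore always replies, and we may take $h_j$ to be the final $h_j^-$. □

To answer queries in $\mathbb B$, run one copy of this rule and $J$ copies of the rule in Lemma 3.3. We call the $m$th of the latter *allocator $m$* and give it the parameter $\rho=3\sigma_m$. All copies retain their state between queries. A query $x$ is processed as follows.

**Procedure RESIST**

**Step 1 [Initialization]** Set $m=0$, $p=0$ and $S=\{1,\dots,n\}$.

**Step 2 [Fit]** If $m=J$, go to Step 4. Otherwise compute
$$d=\min_{q\in\mathbb R^k}\max_{i\in S}|x_i-\ell_i(q)|.$$
If $d>\sigma_{m+1}$, go to Step 3. If not, increase $m$ by one, replace $p$ by a minimizer, and submit $p$ to allocator $m$. Delete the returned set $F(p)$ from $S$ and repeat Step 2.

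**Step 3 [Poor fit]** Return a vector $v$ supported on $S$ with
$$\|v\|_1\le1,\qquad\sum_iv_i\ell_i=0,\qquad v^\top x=d.$$

**Step 4 [Close fit]** Submit $p$ to the rule of Lemma 4.2, obtaining $(j,\varepsilon)$. Return a vector $v$ supported on $S$ with
$$\|v\|_1\le1,\qquad\sum_iv_i\ell_i(q)=4\varepsilon q_j/D\quad\text{for all }q\in\mathbb R^k.$$

At most $3b(k+1)J\le72k^6$ indices are deleted, so $\#S>2b$ and (7) applies throughout. The vector in Step 3 exists by linear programming duality. In Step 4, (7) shows that $(\ell_i(q))_{i\in S}\mapsto4\varepsilon q_j/D$ is a well defined linear functional of norm at most one for the max norm. A norm-preserving extension to $\mathbb R^S$ gives $v$.

Apply RESIST to queries $x^1,\dots,x^T$. Each copy of a rule receives at most $T$ points. Let $v^t$ be the returned vectors, and let $m_t,p^t,S_t$ be the final values of $m,p,S$ for the $t$th query.

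**Lemma 4.3** *If $i\in S_t\cap S_{t'}$ and $m=\min\{m_t,m_{t'}\}$, then*
$$|p^t-p^{t'}|\le\Lambda^2\max\{|x_i^t-x_i^{t'}|,\ \sigma_m\}.$$

**Proof** Let $\Delta=|x_i^t-x_i^{t'}|$. Take the largest $\nu\in\{0,\dots,m\}$ for which $\nu=0$ or $\Delta\le\sigma_\nu$. Then $\sigma_\nu\le\Lambda\max\{\Delta,\sigma_m\}$.

Let $q$ and $q'$ be the fitted points of the two queries at stage $\nu$. If $\nu=0$, both are zero. Otherwise both were submitted to allocator $\nu$, neither lost index $i$, and
$$|\ell_i(q-q')|\le\Delta+2\sigma_\nu\le3\sigma_\nu.$$
In either case, $|q-q'|\le6D^{k+1}\sigma_\nu$.

Both $q$ and $p^t$ fit $x^t$ within $\sigma_\nu$ on $S_t$. Thus (7) gives $|p^t-q|\le D\sigma_\nu/2$, and the same bound holds for $|p^{t'}-q'|$. Altogether,
$$|p^t-p^{t'}|\le(6D^{k+1}+D)\sigma_\nu\le\Lambda\sigma_\nu.\qquad\square$$

We can now replace the functions $h_j$ by functions of one variable.

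**Lemma 4.4** *Let $\delta=1/(4\Lambda)$. There are $\delta$-Lipschitz $C^\infty$ functions $g_i:\mathbb R\to[-\frac12,\frac12]$ such that the mapping with components $\varphi_i(x_i):=x_i-g_i(x_i)$ satisfies*
$$(v^t)^\top\varphi(x^t)\ge\sigma_{J+1}/2,\qquad t=1,\dots,T.$$

**Proof** Let $h=(h_1,\dots,h_k)$ come from Lemma 4.2, and put $y_i^t=\ell_i(h(p^t))$. Then $|y_i^t|\le\sum_jr_j\le\frac12$. We claim that
$$(v^t)^\top(x^t-y^t)\ge\sigma_{m_t+1}.\tag{8}$$
After Step 3, the left side equals $d$, so (8) holds. After Step 4, $p^t$ fits $x^t$ within $\sigma_J$ on $S_t$. The left side is then at least
$$\frac{4\mu}D-\sigma_J=\Big(\frac\Lambda{6D}-1\Big)\sigma_J\ge\sigma_{J+1}.$$

Fix $i$, let $I=\{t:i\in S_t\}$, and put $\eta_t=\delta\sigma_{m_t}=\sigma_{m_t+1}/4$. The mapping $h$ is $k\tau$-Lipschitz, and $k\tau\Lambda^2\le\delta$. Lemma 4.3 therefore gives
$$|y_i^t-y_i^{t'}|\le\delta|x_i^t-x_i^{t'}|+\eta_t+\eta_{t'}\qquad\text{for }t,t'\in I.\tag{9}$$
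If $I$ is empty, take $g_i=0$. Otherwise, following McShane [11], consider
$$s\mapsto\min_{t\in I}\big(y_i^t+\eta_t+\delta|s-x_i^t|\big).$$
This function is $\delta$-Lipschitz. By (9), its value at $x_i^t$ is within $\eta_t$ of $y_i^t$ for each $t\in I$. Truncation to $[-\frac12,\frac12]$ preserves both properties. Let $g_i$ be a mollification of the truncated function, with uniform error at most $\sigma_{J+1}/4$. Then
$$|g_i(x_i^t)-y_i^t|\le\sigma_{m_t+1}/2\qquad\text{whenever }i\in S_t.$$
Since $v^t$ is supported on $S_t$ and $\|v^t\|_1\le1$, the result follows from (8). □

**Proof (of Theorem 4.1)** Let $\omega=\sigma_{J+1}/10$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$, vanishes on $[2,\infty)$, and has $|\chi'|\le2$. Put $\chi_t(x)=\chi(\|x-x^t\|/\omega)$. The final mapping will be given by
$$G_{T+1}=\varphi,\qquad G_t=\chi_tv^t+(1-\chi_t)G_{t+1},\qquad f=\frac{\omega}{5nT}\,G_1.\tag{10}$$

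Near $x^t$ we have $G_t=v^t$. The germ of $f$ at $x^t$ therefore depends only on $x^1,\dots,x^t$ and $v^1,\dots,v^t$. We can run the algorithm, call RESIST at each query, and supply this germ without knowing $\varphi$ or the later queries. If the algorithm stops early, we repeat its last query. After $T$ queries, take $\varphi$ from Lemma 4.4 and define $f$ by (10). The algorithm is deterministic, so it makes the same queries when run on $f$.

We check that $f$ belongs to the stated class. It is smooth. On $\mathbb B$ we have $\|\varphi\|\le n$ and $\|\nabla\varphi\|\le2$, so
$$\|G_t\|\le n,\qquad\|\nabla G_t\|\le\|\nabla G_{t+1}\|+4n/\omega.$$
Hence $\|f\|\le1$ and $\|\nabla f\|\le1$ on $\mathbb B$.

By Lemma 4.4,
$$(v^t)^\top\varphi(x)\ge5\omega-4\omega=\omega\qquad\text{whenever }\|x-x^t\|\le2\omega.\tag{11}$$
The mapping $\varphi$ has a unique zero $x^*$, which lies in $[-\frac12,\frac12]^n$. By (11), $x^*$ is outside all the closed balls in that inequality. Near $x^*$, therefore, $f$ is a positive constant multiple of $\varphi$. Thus $x^*$ is an interior solution with a positive diagonal Jacobian.

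At any $x$, the vector $G_1(x)$ is a convex combination of $\varphi(x)$ and those $v^t$ for which $\|x-x^t\|\le2\omega$. It follows from (11) that $f(x)^\top\varphi(x)>0$ for $x\ne x^*$. Assumption 2.2 holds with
$$\psi=\frac{\varphi}{1-\delta},\qquad K=\frac{1+\delta}{1-\delta}\le1+2^{-n}.$$

It remains to bound the residual. For $x\in\mathbb B$, let $y=x-H(x)$. Inequality (2) gives $(H(x)-f(x))^\top\varphi(y)\ge0$, and so
$$f(x)^\top\varphi(x)\le f(x)^\top(\varphi(x)-\varphi(y))+H(x)^\top\varphi(y)\le2n\|H(x)\|.$$
In particular, $x^*$ is the only solution. At a query $x^t$, the weight of $\varphi$ in $G_1$ is zero, so $G_1(x^t)^\top\varphi(x^t)\ge\omega$. Finally, $(k+2)(5k+2)\le7k^2$ gives $\sigma_{J+1}\ge2^{-28n^2k^4}$. Therefore
$$\|H(x^t)\|\ge\frac{\omega^2}{10n^2T}\ge\frac{2^{-56n^2k^4}}{1000\,n^2\,2^k}>2^{-n^3}.\qquad\square$$

**Corollary 4.5** *Fix $K>1$. For all sufficiently large $n$ and $1/\epsilon$, every deterministic algorithm that finds $\epsilon$-solutions throughout $\mathcal F(n,K)$ needs*
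$$2^{\Omega\left(\min\{n^{1/6},\ (\log(1/\epsilon))^{1/18}\}\right)}$$
*queries in the worst case. In particular, no bound quasi-polynomial in $n$ and $\log(1/\epsilon)$ is possible.*

**Proof** Apply Theorem 4.1 in dimension $n'=\min\{n,\lfloor(\log(1/\epsilon))^{1/3}\rfloor\}$, with $k=\lfloor(n'/80)^{1/6}\rfloor$. Extend the mapping to dimension $n$ by zero components that ignore the added variables. This preserves both Assumption 2.2 and the norm of the residual. □

## 5 An Upper Bound

For comparison, we combine nested bisection with an extragradient cut like the one used in [1].

**Proposition 5.1** *For $0<\epsilon\le1$, a deterministic algorithm finds an $\epsilon$-solution for every $f\in\mathcal F(n,K)$ using at most $2(\log(192nK^2/\epsilon))^n$ function values.*

**Proof** The algorithm stops as soon as it queries an $\epsilon$-solution. Suppose that it never does.

Given $x\in\mathbb B$, put $y=\pi(x-f(x)/(2K))$, $r=x-y$ and $z=2Kr-f(x)+f(y)$. Then $\|r\|\ge\|H(x)\|/(2K)$ and $\|z\|\le3K\|r\|$. By (2) and Assumption 2.2, $z^\top\varphi(y)\ge0$. Hence
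$$z^\top\varphi(x)\ge z^\top(\varphi(x)-\varphi(y))\ge K\|r\|^2.$$
Two function values thus give a vector $v=z/(3K\|r\|)$ with $\|v\|\le1$ and $v^\top\varphi(x)\ge c:=\epsilon/(6K)$.

Let $\Delta=c/(2nK)$. We define procedures $\mathcal P_j$ that take $x_{j+1},\dots,x_n$ and return $v$ with $\|v\|\le1$ and
$$\sum_{i>j}v_i\varphi_i(x_i)\ge c-jK\Delta.\tag{12}$$
The preceding paragraph supplies $\mathcal P_0$.

Procedure $\mathcal P_j$ calls $\mathcal P_{j-1}$ at $x_j=-1$ and at $x_j=1$. If the first call has $v_j\ge0$ or the second has $v_j\le0$, that vector has $v_j\varphi_j(x_j)\le0$ and can be returned. Otherwise, bisection gives values $s<s'\le s+\Delta$ whose vectors satisfy $v_j\le0\le v_j'$. Return a convex combination $(1-\alpha)v+\alpha v'$ whose $j$th component is zero. In the same combination of their inequalities, coordinate $j$ contributes $\alpha v_j'(\varphi_j(s')-\varphi_j(s))\le K\Delta$. This proves (12).

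For $j=n$, (12) reads $0\ge c/2$, a contradiction. The algorithm must therefore stop during $\mathcal P_n$. Each procedure makes at most $2+\lceil\log(2/\Delta)\rceil\le\log(192nK^2/\epsilon)$ recursive calls. □

At accuracy $2^{-n^3}$, the deterministic query complexity of $\mathcal F(n,K)$ thus lies between $2^{\Omega(n^{1/6})}$ and $2^{O(n\log n)}$ whenever $1+2^{-n}\le K\le2$.

For $K=1$ it is polynomial in $n$. Indeed, [1, Theorem 1.5] finds, at cost polynomial in $n$ and $\log(1/\epsilon)$, a point with $f(x)^\top(x-y)\le\epsilon^2$ for all $y\in\mathbb B$. Taking $y=x-H(x)$ gives $\|H(x)\|^2\le f(x)^\top H(x)\le\epsilon^2$.

## 6 Conclusions

The perturbation strategy behind QPCOMP tolerates an unknown $K$-rescaling, at the price of a factor $K$ in the bound on its number of subproblems. No deterministic method that is polynomial in $n$ and $\log(1/\epsilon)$ can have this tolerance, even for $K=1+2^{-n}$.

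The result has several limits. The exponents $1/6$ and $1/18$ have not been optimized. The rescalings have nearly constant slopes, but their higher derivatives are not controlled. The rescaled mappings are shown to be pseudo-monotone only at the solution, as in [3], and not on the whole box. Finally, the hard problem is fitted to the queries, so the proof gives no lower bound for randomized algorithms. Whether randomization avoids the stretched exponential cost is left open here.
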